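# On the Smallest Real Tensors with Unique Block Term Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small a real tensor can be if it has an essentially unique decomposition into $R\ge2$ terms of multilinear rank $(L,L,1)$, competing terms being allowed any rank up to $L$. For blocks with $L+1$ columns, the fewest possible, the least number of rows is $R\#(L+1)$ or one less, where $r\#s$ is the least target dimension of a nonsingular bilinear map on $\mathbb R^r\times\mathbb R^s$. For this width we find the exact value when $R\le9$ or $L\le8$. Square blocks of order $L+1$ allow up to $\max\{2,\rho(L+1)\}$ terms and no more, where $\rho$ is the Radon–Hurwitz function. For wider blocks we prove the analogous estimate, with error at most one, when $L\ge2R^{3/2}$. The results concern the best tensor of a given size, not a generic one.**

## I. INTRODUCTION

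A *block term decomposition* in rank-$(L,L,1)$ terms, introduced by De Lathauwer [2], writes a tensor of size $J\times K\times I$ as $\sum_{r=1}^R E_r\otimes a_r$, with matrices $E_r$ of rank $L$. In blind signal separation the $E_r$ describe the sources and the $a_r$ their mixing [3]. Tensors are often compressed before they are decomposed, so one wants to know how small $J$ and $K$ can be without losing uniqueness.

Yang, Kang, Peng, Liu and Cheng [1] express De Lathauwer's uniqueness criterion as a condition on a real linear section of a determinantal variety. For equal ranks, their sufficient conditions require $J=K>3L/2$ for two terms, and sides at least $2L$ and $RL$ for $R$ terms. The strongest published bound known to us for $I\ge R$ is due to Domanov and De Lathauwer [4]: a generic decomposition, real or complex, is unique if $J,K>L$ and

$$R\le (J-L)(K-L).\tag{1}$$

We study how far any such condition can go. Let $\mu$ be the least $J$ for which some real tensor has a unique decomposition. Let $\delta$ be the least $J$ for which $\mathbb R^{J\times K}$ has an $R$-dimensional subspace whose nonzero elements have rank greater than $L$. We prove that

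$$\delta-1\le\mu\le\delta .$$

The lower bound always holds. The upper bound, which is the main result, is proved when $K=L+1$ and when $L\ge2(R-1)\min\{K-L,\sqrt R\}$. For instance, eight blocks of rank seven fit in size $8\times8$. With eight columns, complex uniqueness needs $14$ rows and (1) asks for $15$.

Angelini, Bocci and Chiantini [5] found tensors with finitely many complex rank decompositions, only one of them real. Ranestad, Seigal and Wang [6] studied spans of random real points of a smooth variety. They move a linear space across the locus of tangent sections, whereas we stop on that locus and accumulate tangencies. Sumi, Miyazaki and Sakata [7] related nonsingular bilinear maps to typical ranks. The cofactor argument in Corollary III.3 is adapted from Causin [8].

### A. Matrix spaces and bilinear maps

Throughout, $R\ge2$ and $K>L\ge1$. We write $\langle\cdots\rangle$ for a linear span and a dot for the standard inner product.

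**Definition I.1.** A decomposition $\mathcal T=\sum_{r=1}^RE_r\otimes a_r$, with $E_r\in\mathbb R^{J\times K}$ of rank $L$ and $0\ne a_r\in\mathbb R^I$, is *essentially unique* if every real decomposition of $\mathcal T$ into $R$ terms with matrices of rank at most $L$ has the same summands. This is the convention of [4]. Let $\mu(R,K,L)$ be the least $J$ for which such a decomposition exists for some $I$.

**Definition I.2.** Let $\delta(R,K,L)$ be the least $J$ for which there is a linear map $\varphi:\mathbb R^R\to\mathbb R^{J\times K}$ with $\operatorname{rank}\varphi(x)>L$ for all $x\neq0$.

**Definition I.3.** A *zero* of a bilinear map $f:\mathbb R^r\times\mathbb R^s\to\mathbb R^n$ is a pair of nonzero vectors, each taken up to scale, with $f(x,y)=0$. The map is *nonsingular* if it has no zeros. The least $n$ admitting such a map is denoted $r\#s$. Thus $\delta(R,L+1,L)=R\#(L+1)$.

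We use two classical facts.

- **(H)** Let $r\circ s$ be the least $n$ such that $(a+b)^n$ lies in the ideal $(a^r,b^s)$ of $\mathbb F_2[a,b]$. Then $r\circ s\le r\#s$, with equality if $\min\{r,s\}\le9$ [9, Ch. 12].
- **(A)** For $n=2^{4a+b}m$ with $m$ odd and $0\le b\le3$, put $\rho(n)=8a+2^b$. If $r\le\rho(n)$, there is a bilinear $f:\mathbb R^r\times\mathbb R^n\to\mathbb R^n$ with $|f(x,y)|=|x||y|$. If $r>\rho(n)$, there is no continuous odd map $S^{r-1}\to GL_n(\mathbb R)$ [9]–[11].

We also use parametric transversality and the genericity of Morse height functions [12], and the dimension theory of semialgebraic sets [13].

### B. Outline of the paper

Section II recalls the criterion and proves the lower bound. Section III treats $K=L+1$ and derives the exact values. Section IV treats wider blocks. Section V returns to signal separation.

## II. CRITERIA OF UNIQUENESS

Call $\varphi(x)=\sum_r x_rE_r$ *separating* if each $E_r$ has rank $L$ and $\operatorname{rank}\varphi(x)>L$ whenever $x$ has at least two nonzero coordinates.

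**Theorem II.1** (De Lathauwer [3]; see [1, Theorem II.1] and [4, Section 2.1]). *If $\sum E_r\otimes a_r$ is essentially unique, then $\varphi$ is separating. The converse holds if the $a_r$ are linearly independent.*

So $\mu$ is the least $J$ admitting a separating map. Put $f(x,y)=\varphi(x)y$. When $K=L+1$, the map $\varphi$ is separating exactly when $f$ has $R$ zeros, of the form $(e_1,u_1),\dots,(e_R,u_R)$.

**Theorem II.2.** $\mu(R,K,L)\ge\delta(R,K,L)-1$.

*Proof.* Let $\varphi$ be separating. Append to each $E_r$ a row outside its row space. The rank rises to $L+1$ on the coordinate axes and does not decrease elsewhere. □

**Example II.1.** Let $K=L+1$ and $J=R+L-1$. Identify $\mathbb R^J$ with the polynomials in $t$ of degree less than $J$, and set

$$E_ry=t^{r-1}\bigl(y_0+y_1t+\dots+y_{L-1}t^{L-1}+r\,y_Lt^{L-1}\bigr).$$

Let $x_r$ and $y_j$ be the first nonzero coordinates of $x$ and $y$. If $j\le L-2$, the coefficient of $t^{r-1+j}$ in $f(x,y)$ is $x_ry_j\ne0$. Otherwise

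$$f(x,y)=\sum_s x_s(y_{L-1}+s\,y_L)t^{s+L-2}.$$

This vanishes exactly when $x$ is a multiple of some $e_s$ and $y_{L-1}=-s\,y_L$. So the map is separating, over $\mathbb C$ as well as $\mathbb R$.

**Remark II.3.** For $K=L+1$ this example is optimal over $\mathbb C$. If $J<R+L-1$, the $J$ equations $f=0$ have no isolated solution in $\mathbb{CP}^{R-1}\times\mathbb{CP}^L$.

## III. BLOCKS OF MINIMAL WIDTH

**Theorem III.1.** *For all $R\ge2$ and $L\ge1$,*

$$R\#(L+1)-1\le\mu(R,L+1,L)\le R\#(L+1).$$

*Proof.* The lower bound is Theorem II.2. Put $K=L+1$ and $J=R\#K\ge\max\{R,K\}$. If $J\ge R+K-2$, pad Example II.1 with zero rows. We may therefore assume $J\le R+K-3$, which forces $R,K\ge3$.

**Case (i): $J=R$.**

By (A), $K\le\rho(R)$ and there is a bilinear $f:\mathbb R^R\times\mathbb R^K\to\mathbb R^R$ with $|f(x,y)|=|x||y|$. Let $\Gamma_l=f(\cdot,e_l)$. The matrices $\Gamma_3^T\Gamma_1$ and $\Gamma_3^T\Gamma_2$ are anticommuting orthogonal complex structures, so they identify $\mathbb R^R$ with $\mathbb H^{R/4}$. After an orthogonal change of the target, the restriction of $f$ to $y\in\mathbb R^3$ is $f(x,y)=yx$ with $y\in\langle1,\mathbf i,\mathbf j\rangle$. Multiplying on the left by $\mathbf k$, we may take $y\in\operatorname{Im}\mathbb H$ instead.

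Choose a general unit imaginary quaternion $\theta$ for each summand $\mathbb H$. To each basis vector $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ of that summand attach $u=e\theta e^{-1}$, so that $f(e,u)=e\theta$. This gives an orthonormal basis $e_r$ and pairwise nonproportional unit vectors $u_r$ such that the $f(e_r,u_r)$ are orthonormal. In this basis set

$$\tilde f(x,y)=f(x,y)-\sum_r x_r\,(u_r\cdot y)\,f(e_r,u_r).\tag{2}$$

Each $(e_r,u_r)$ is a zero. Conversely, a zero satisfies $|x|^2|y|^2=\sum_r x_r^2(u_r\cdot y)^2$, so $y$ is proportional to $u_r$ whenever $x_r\ne0$. Hence there are no other zeros.

**Case (ii): $J>R$.**

Call a zero $(x,y)$ a *contact with normal $n\ne0$* if $n\cdot f(x,\cdot)=0$, $n\cdot f(\cdot,y)=0$, and no nonzero $(\xi,\eta)\in\mathbb R^R/\langle x\rangle\times\mathbb R^K/\langle y\rangle$ satisfies

$$f(\xi,y)+f(x,\eta)=0,\qquad n\cdot f(\xi,\eta)=0 .$$

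For $k=0,\dots,R$ we construct a map with exactly $k$ zeros, all contacts, such that their first components are independent, their normals are independent, and their second components are pairwise nonproportional. A nonsingular map serves for $k=0$, and $k=R$ proves the theorem.

Suppose $k<R$ has been reached. Choose coordinates in which the zeros are $(e_i,u_i)$ and the normals are the standard vectors $\varepsilon_i\in\mathbb R^J$. Let $\Lambda$ be the vector space of bilinear maps $f=(f_1,\dots,f_J)$ with

$$f(e_i,u_i)=0,\quad f_i(e_i,\cdot)=0,\quad f_i(\cdot,u_i)=0\qquad(i\le k).$$

Call $f\in\Lambda$ *good* if these are its only zeros and they are contacts with normals $\varepsilon_i$. For $v=(\xi,\eta)\in e_i^\perp\times u_i^\perp$ put

$$D_iv=f(\xi,u_i)+f(e_i,\eta),\qquad Q_i(v)=f_i(\xi,\eta),\qquad \Phi_i(v)=D_iv+Q_i(v)\varepsilon_i .$$

Then $f(e_i+\xi,u_i+\eta)=D_iv+f(\xi,\eta)$, and its $i$th coordinate is $Q_i(v)$. For good $f$, compactness gives $c>0$ such that

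$$|f(e_i+\xi,u_i+\eta)|\ge c|v|\quad\text{if $Q_i(v)=0$ and $v$ is small}.\tag{3}$$

This holds uniformly for nearby maps in $\Lambda$, so the good maps form an open set. Finally, put

$$W=\langle\varepsilon_1,\dots,\varepsilon_k\rangle^\perp,\qquad \Omega=\{(x,y):x_R=1,\ y\ne0,\ y\notin\textstyle\bigcup_i\langle u_i\rangle\}.$$

*Step 1. There are a good $f$ and a vector $w\in W$ such that, for all $i\le k$:*

(a) *$w$ lies in $f(\Omega)$ and is a regular value of $f|_\Omega$;*

(b) *$w$ is a regular value of $\Phi_i$ on $\{\xi_R\ne0,\ \eta\ne0\}$;*

(c) *$f(\xi,u_i)\ne w$ whenever $\xi_R\ne0$.*

Write $E_r=f(e_r,\cdot)$. The only constraints on $E_R$ in $\Lambda$ are that row $j$ is orthogonal to $u_j$ for $j\le k$. At any point of the stated domains, varying $E_R$ therefore moves $f(x,y)$ and $\Phi_i(v)$ through all of $\mathbb R^J$, and moves $f(\xi,u_i)$ through all of $\varepsilon_i^\perp$. By parametric transversality and Fubini's theorem, $w$ is a regular value of all these maps for almost every $(f,w)\in\Lambda\times W$. The last map depends on $R-1$ variables and has a target of dimension $J-1>R-1$, so regularity gives (c). It remains to find a nonempty open set of pairs with $f$ good and $w\in f(\Omega)$.

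Since $K\ge3$, we can fix $y\ne0$ outside all the spaces $\langle u_i,u_j\rangle$. The set

$$X=\{(f,x):f\in\Lambda,\ x_R=1,\ f(x,y)\in W\}$$

is a vector bundle over an affine space, hence a connected analytic manifold. Consider two rank conditions on it:

1. the projections of $E_1y,\dots,E_{R-1}y$ to the first $k$ coordinates span $\mathbb R^k$;
2. $f|_\Omega$ is a submersion at $(x,y)$.

Both hold somewhere on $X$. Indeed, the vectors $E_ry$ with $r<R$ can be prescribed freely, except that the $r$th coordinate of $E_ry$ vanishes for $r\le k$. Take $E_ry=\varepsilon_{\sigma(r)}$, where $\sigma$ permutes $\{1,\dots,R-1\}$ without fixed points. Take $x=e_R$, and let $E_R$ have image $\langle\varepsilon_R,\dots,\varepsilon_J\rangle$, which is possible because $J-R+1\le K$.

Consequently the first condition holds on a dense subset of $\Lambda$, and the second on a dense subset of $X$. Choose a good $f$ satisfying the first, and solve for $x$ with $(f,x)\in X$. Move slightly in $X$ to obtain the second. The implicit function theorem now gives the required neighbourhood of $(f,f(x,y))$.

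*Step 2. The fibre over $w$.*

By (a), $w\neq0$. By (c), the closed set $Z=\{(x,y):x_R=1,\ f(x,y)=w\}$ lies in $\Omega$, so it is a nonempty manifold. On $\Omega$ the linear map $f(\cdot,y)$ is injective. Hence $x$ is a smooth function of $y$ on $Z$, and $Z$ projects diffeomorphically onto a submanifold $Y\subset\mathbb R^K$. We claim:

(d) *$Y$ is bounded, and each nonzero point of $\overline Y\setminus Y$ equals $\xi_Ru_i$ for some $i$ and some solution of $\Phi_i(\xi,\eta)=w$;*

(e) *if $\Phi_i(\xi,\eta)=w$ and $\xi_R\ne0$, there is a smooth curve $y(s)$ in $\overline Y$, defined for small $s$ of both signs, with $y(0)=\xi_Ru_i$ and $y'(0)\ne0$.*

For (d), take a sequence in $Z$ tending to infinity, and pass to a subsequence converging in $\mathbb{RP}^{R-1}\times\mathbb{RP}^{K-1}$. If the limit is not a zero of $f$, then $|x||y|$ stays bounded. As $|x|\ge1$, this forces $|x|\to\infty$ and $y\to0$.

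If the limit is $(e_i,u_i)$, write $x=a(e_i+s\xi)$ and $y=b(u_i+s\eta)$, where $s=1/(ab)$ and $v=(\xi,\eta)\in e_i^\perp\times u_i^\perp$. Then $sv\to0$ and

$$f(e_i+s\xi,u_i+s\eta)=sw .$$

Thus $s\to0$, and $v$ is bounded by (3). The condition $x_R=1$ gives $b=\xi_R$. For $s\ne0$ the displayed equation is equivalent to

$$\Phi_i(v)+s\,\pi_if(\xi,\eta)=w,\tag{4}$$

where $\pi_i$ is the orthogonal projection onto $\varepsilon_i^\perp$. Taking a convergent subsequence of the vectors $v$ proves (d).

In (e), condition (c) gives $\eta\ne0$. By (b), equation (4) has a smooth solution $(\xi(s),\eta(s))$ starting at $(\xi,\eta)$. The curve $y(s)=\xi_R(s)(u_i+s\eta(s))$ lies in $Y$ for $s\ne0$, and $y'(0)\equiv\xi_R\eta\not\equiv0$ modulo $u_i$.

*Step 3. A supporting hyperplane.*

Each compact set $\overline Y\cap\langle u_i\rangle$ has at most two extreme points. At each nonzero one, fix a curve given by (d) and (e). For almost every $\beta\in\mathbb R^K$, the function $y\mapsto\beta\cdot y$ has three properties:

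- it is Morse on $Y$;
- it does not vanish on the initial velocity of any of the chosen curves;
- it has a unique maximizer on $\overline Y$, because the convex support function of $\overline Y$ is differentiable almost everywhere.

Choose such a $\beta$ with positive maximum, and scale it so that the maximum is $1$. A maximizer outside $Y$ would be one of the chosen extreme points, where the curve excludes a maximum. So the maximizer $y^0$ lies in $Y$ and is nondegenerate. Let $(x^0,y^0)$ be the corresponding point of $Z$.

*Step 4. The new map.* Set

$$\tilde f(x,y)=f(x,y)-x_R\,(\beta\cdot y)\,w .$$

It belongs to $\Lambda$, and its zeros with $x_R=0$ are those of $f$. At a zero with $x_R=1$ we have $\beta\cdot y\ne0$, and we may scale to $\beta\cdot y=1$. Then $(x,y)\in Z$, so $(x,y)=(x^0,y^0)$. Exactly one zero has been added.

The old zeros remain contacts. Otherwise some $v\ne0$ satisfies $Q_i(v)=0$ and $D_iv=\xi_R(\beta\cdot u_i)w$. Since $f$ is good, $\xi_R(\beta\cdot u_i)\neq0$, and we scale $v$ to make it $1$. Then $\Phi_i(v)=w$. By (e), $\xi_Ru_i$ is a second maximizer in $\overline Y$, a contradiction.

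At the new zero, Lagrange multipliers give $n\in\mathbb R^J$ with

$$\beta\cdot\eta=n\cdot\bigl(f(\xi,y^0)+f(x^0,\eta)\bigr)\qquad\text{whenever }\xi_R=0.\tag{5}$$

Taking $(\xi,\eta)=(0,y^0)$ gives $n\cdot w=1$. It follows that $n\cdot\tilde f(x^0,\cdot)=0$ and $n\cdot\tilde f(\cdot,y^0)=0$.

Represent the quotients by $x^0$ and $y^0$ by the hyperplanes $\xi_R=0$ and $\beta\cdot\eta=0$. By (5), the kernel of $\tilde f(\xi,y^0)+\tilde f(x^0,\eta)$ on their product is the tangent space of $Z$. The Hessian of $\beta\cdot y$ on that space is

$$-2\,n\cdot f(\xi,\eta)=-2\,n\cdot\tilde f(\xi,\eta),$$

and it is definite by Step 3. So the new zero is a contact.

Finally, $x^0_R=1$, $n\cdot w=1$ and $(x^0,y^0)\in\Omega$ give the two independence conditions and the nonproportionality. This completes the induction. □

**Corollary III.2.** *If $R\le9$ or $L\le8$, then*

$$\mu(R,L+1,L)=\min\{R\circ(L+1),\ R+L-1\}.$$

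*Proof.* The upper bound follows from Theorem III.1, (H) and Example II.1.

For the lower bound, take a separating map with $J$ rows. Restrict $x$ to a hyperplane avoiding the $e_r$, or $y$ to a hyperplane avoiding the $u_r$. Both restrictions of $f$ are nonsingular, so

$$J\ge(R-1)\circ(L+1),\qquad J\ge R\circ L .$$

If $J<R\circ(L+1)$, then $(a+b)^J$ contains a monomial $a^ib^j$ with $i\le R-1$ and $j\le L$. The two inequalities force $i=R-1$ and $j=L$, so $J=R+L-1$. □

**Corollary III.3.** *An essentially unique real decomposition into $R$ rank-$(L,L,1)$ terms with $J=K=L+1$ exists if and only if $R\le\max\{2,\rho(L+1)\}$.*

*Proof.* $\Leftarrow$ Use Example II.1 for $R=2$, and Theorem III.1 with (A) otherwise.

$\Rightarrow$ Let $R\ge3$ and $n=L+1$, and let $\varphi$ be separating. On $S^{R-1}$ the function $\det\varphi$ has finitely many zeros, so it does not change sign. Hence $n$ is even. After negating a row if necessary, $\det\varphi\ge0$.

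Take a singular value decomposition $\varphi(x)=U\operatorname{diag}(\sigma_i)V^T$ with $U,V\in SO(n)$. Adding the cofactor matrix gives

$$\varphi(x)+\operatorname{cof}\varphi(x)=U\operatorname{diag}\Bigl(\sigma_i+\prod_{j\ne i}\sigma_j\Bigr)V^T .$$

This is invertible because at most one $\sigma_i$ vanishes, and it is odd in $x$ because $n$ is even. By (A), $R\le\rho(n)$. □

In particular, when $R=\rho(L+1)\ge2$ and $K=L+1$, real uniqueness needs $R-2$ fewer rows than complex uniqueness. This gap is unbounded.

## IV. WIDER BLOCKS

**Theorem IV.1.** *If $L\ge2(R-1)\min\{K-L,\sqrt R\}$, then*

$$\delta(R,K,L)-1\le\mu(R,K,L)\le\delta(R,K,L).$$

*In particular, this holds for every $K>L$ when $L\ge2R^{3/2}$.*

*Proof.* We need a separating map for $J=\delta(R,K,L)$. Transposing if necessary, assume $p=K-L\le q=J-L$. If $R\le pq$, use (1). Otherwise $p<\sqrt R$, and the hypothesis gives $L\ge2(R-1)p$.

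Let $V=\mathbb R^{J\times K}$. We regard $x\otimes N\in\mathbb R^R\otimes V$ as the functional $\psi\mapsto N\cdot\psi(x)$ on linear maps $\psi:\mathbb R^R\to V$.

*Step 1. Local description.*

A *drop* of $\psi$ is a point $x\in\mathbb{RP}^{R-1}$ with $m=\operatorname{rank}\psi(x)\le L$. Its normal space is

$$\mathcal N_x=\{N\in V:N^T\psi(x)=0,\ \psi(x)N^T=0\}\cong\mathbb R^{(J-m)\times(K-m)} .$$

Let $\lambda_x:\mathbb R^R/\langle x\rangle\to\mathcal N_x$ be $\psi$ followed by orthogonal projection, and let $t$ be the codimension of its image. If $N$ has rank $p$, the linear condition $\psi(x)N^T=0$ implies $\operatorname{rank}\psi(x)\le L$. Therefore:

(∗) *If a matrix of rank $p$ lies in the normal spaces of two distinct drops, the line joining them consists of drops.*

Suppose $m=L$ and $t=1$. Let $N\in\mathcal N_x$ be a nonzero normal to the image of $\lambda_x$. Near $\psi(x)$, having rank at most $L$ means that a Schur complement vanishes, which is $pq$ equations. Solve the $pq-1$ equations in the directions orthogonal to $N$. For $\psi'$ near $\psi$, the drops near $x$ are then the points $x(\psi',u)$ at which the remaining equation $g(\psi',u)=0$ holds. Here $u\in\mathbb R^{R-pq}$, and $x(\psi',\cdot)$ is an immersion.

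We have $x(\psi,0)=x$ and $\partial_ug(\psi,0)=0$. Since $\psi'$ enters the equations only through its value at $x(\psi',u)$,

$$\partial_{\psi'}g=x(\psi',u)\otimes N(\psi',u)\tag{6}$$

for a smooth matrix function with $N(\psi,0)=N$. Expanding the Schur complement identifies $\partial_u^2g(\psi,0)$ with the quadratic form

$$\xi\mapsto-2\,N\cdot\bigl(\psi(\xi)\,\psi(x)^+\psi(\xi)\bigr)\qquad\text{on }\ker\lambda_x,\tag{7}$$

where $+$ denotes the pseudoinverse.

Call the drop a *fold* if $N$ has rank $p$ and (7) is definite. A fold is an isolated drop. The critical value of $g(\psi',\cdot)$ is then a smooth semialgebraic function of $\psi'$, with differential $x\otimes N$ at $\psi$. Where this function vanishes, $\psi'$ has exactly one drop near $x$, again a fold.

We show by induction on $k\le R$ that some map has exactly $k$ drops, all folds, at independent points. The case $k=0$ is the definition of $\delta$, and $k=R$ proves the theorem.

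*Step 2. A family that keeps the old folds.*

Let $\varphi$ have as its only drops the folds $e_1,\dots,e_k$, with normals $N_i$ and $k<R$. Let $\Pi$ be the orthogonal projection whose kernel is the sum of the column spaces of the $N_i$. Define $\Pi'$ in the same way from their row spaces. Put

$$D=\Pi\varphi(e_R)\Pi',\qquad\varphi_s(x)=\varphi(x)-s\,x_RD\qquad(0\le s\le1).$$

We have $N_i^TD=0$ and $DN_i^T=0$, and the row space of $N_i$ is $\ker\varphi(e_i)$. So neither $\lambda_{e_i}$ nor (7) depends on $s$, and each $e_i$ remains a fold. On the other hand, $\operatorname{rank}\varphi_1(e_R)\le2kp\le L$.

The $k$ critical values are defined near this compact segment and have independent differentials. Their common zero set therefore contains a connected semialgebraic manifold $M$ of codimension $k$ containing the segment. Each $\psi\in M$ has folds $x_i$ near $e_i$, whose normals we again call $N_i$. The tangent space $T_\psi M$ is the common kernel of the $x_i\otimes N_i$.

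Call any other drop of $\psi$ *new*. All $\varphi_s$ agree on $x_R=0$. By compactness we may shrink $M$ around the segment so that no new drop lies in the hyperplane

$$H_\psi=\langle x_1,\dots,x_k,e_{k+1},\dots,e_{R-1}\rangle .$$

At a new drop $x$, statement (∗) and the isolation of folds give $N_i\notin\mathcal N_x$. Hence

$$\text{the }x_i\otimes N_i\text{ are independent modulo }x\otimes V+\mathbb R^R\otimes\mathcal N_x .\tag{8}$$

Thus tangent vectors to $M$ can vary $\psi(x)$ arbitrarily, and those fixing $\psi(x)$ can vary $\lambda_x$ arbitrarily.

*Step 3. A general boundary point.*

Let $G\subset M$ be the open set of maps with no new drop. It contains $\varphi$. A drop with $t=0$ is transversal and persists under perturbation, so no map in $\overline G$ has a new drop with $t=0$.

By (8), the pairs $(\psi,x)$ with $x$ a new drop of rank $m$ form a manifold of dimension $\dim M+R-1-\dim\mathcal N_x$. On it, $\lambda_x$ is a submersion to a matrix space in any local trivialization. Starting from $(\varphi_1,e_R)$, we can perturb first to $m=L$ and then to $t=0$, since $R-1\ge pq$. So $G$ is not dense. Its boundary separates $M$, and therefore has dimension $\dim M-1$.

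Put $\kappa=\dim\ker\lambda_x$. The pairs with prescribed $m$ and $t$ form a set of dimension at most

$$\dim M+\kappa-t-t\kappa .$$

This is at most $\dim M-2$ if $t\ge2$. For $t=1$ it is $\dim M-1$, and requiring the normal $N$ to have rank less than $K-m$ lowers it again. We may thus choose $\psi\in\partial G$ such that:

- every new drop of $\psi$ has $t=1$ and $\operatorname{rank}N=K-m$;
- near $\psi$, the boundary is a smooth hypersurface $h=0$ with $dh\neq0$, and $G$ contains the side $h<0$.

Since $G$ is open, $\psi$ has a new drop.

Every new drop has $m=L$. Otherwise, the matrices of rank $L-m$ in $\mathcal N_x$ form a connected manifold invariant under negation, so this manifold meets $\operatorname{im}\lambda_x=N^\perp$. The intersection is transversal, because normals to the manifold have rank at most $p<K-m$. As $\epsilon\to0$, the Schur complement of $\psi(x+\epsilon\xi)$, divided by $\epsilon$, tends to $\lambda_x(\xi)$ locally in $C^1$. So $\psi$ has transversal drops of rank $L$ near $x$, contradicting $\psi\in\overline G$.

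*Step 4. There is one new drop, and it is a fold.*

Let $x$ be a new drop, with local equation $g$. By (6) and (8), $g(\cdot,0)=0$ is a smooth hypersurface of $M$ through $\psi$. It lies in $h\ge0$, so $x\otimes N$ is a nonzero multiple of $dh$ on $T_\psi M$.

If $x'$ were another new drop, then for a suitable scaling of its normal $N'$,

$$x\otimes N-x'\otimes N'\in\langle x_1\otimes N_1,\dots,x_k\otimes N_k\rangle .$$

Applying a linear form with kernel $H_\psi$ shows that $N$ and $N'$ are proportional. By (∗), the line through $x$ and $x'$ consists of drops. It meets $H_\psi$, whose only drops are isolated ones. This is impossible.

Finally, take coordinates $(h,z)$ on $M$ centred at $\psi$. Up to a nonvanishing factor, $g=h-\gamma(z,u)$, with $\gamma\ge0$ and $\gamma(0,0)=0$. The Hessian of $\gamma$ at the origin is positive semidefinite.

Suppose it vanishes on a nonzero $u$-direction. That direction lies in the kernel of the whole Hessian, so the derivative of $\partial_{\psi'}g|_{T_\psi M}$ along it is a multiple of $dh$. By (6),

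$$\dot x\otimes N+x\otimes\dot N\in\langle x\otimes N,\ x_1\otimes N_1,\dots,x_k\otimes N_k\rangle,\qquad\dot x\notin\langle x\rangle .$$

By (8), the coefficients of the $x_i\otimes N_i$ vanish. Reducing modulo $x\otimes V$ now gives a contradiction. So $\partial_u^2g$ is definite and $x$ is a fold. As $x\notin H_\psi$, the induction is complete. □

**Remark IV.2.** Both values occur. By Corollary III.3, for $R=2$ and $K=L+1$ we have $\mu=\delta$ when $L$ is odd and $\mu=\delta-1$ when $L$ is even. We do not decide between the two values in general. We also do not know whether the hypothesis of Theorem IV.1 is close to necessary.

## V. COMPRESSION IN BLIND SIGNAL SEPARATION

The experiment in [1] compresses a Hankel tensor of two sources. Separation succeeds at size $4\times4\times2$ and fails at $4\times2\times2$. The number $\mu$ is the limit of such compression, in the following sense.

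Let each of $R$ sources be a sum of $L$ real exponentials, with all $RL$ poles distinct, and let the mixing vectors be independent. The Hankel matrices of order at least $RL$ factor as $H_r=U_r\Delta_rU_r^T$, where $\Delta_r$ is invertible and $[U_1\cdots U_R]$ has full column rank. Given any rank-$L$ blocks $E_r=B_rC_r^T$, there are matrices $P,Q$ with $PU_r\Delta_r=B_r$ and $QU_r=C_r$ for all $r$. Then $PH_rQ^T=E_r$. So some compression to size $J\times K$ has a unique decomposition into $R$ rank-$(L,L,1)$ terms exactly when $J\ge\mu(R,K,L)$.

**Example V.1.** Let $L=2$ and $K=3$. Two sources need three rows, by Corollary III.3. For four sources, formula (2) with $\theta=(\mathbf i+\mathbf j+\mathbf k)/\sqrt3$ gives, after scaling, the blocks

$$
\begin{pmatrix}0&0&0\\2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\
\begin{pmatrix}-2&-1&-1\\0&0&0\\1&-1&2\\-1&-2&1\end{pmatrix},\
\begin{pmatrix}-1&-2&-1\\1&-1&-2\\0&0&0\\2&1&-1\end{pmatrix},\
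\begin{pmatrix}-1&-1&-2\\-1&2&1\\-2&1&-1\\0&0&0\end{pmatrix}.
$$

The resulting $4\times3\times4$ tensor has a unique real decomposition, although it has $48$ entries and the model has $52$ parameters. Four rows are optimal by Corollary III.2, while (1) asks for six.

The matrices $P$ and $Q$ depend on the sources, so this is a limit on compression and not an algorithm. Moreover, when $I=R>(J-L)(K-L)+1$ the parameters outnumber the entries, so the unique decompositions in this range form a set of measure zero.
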